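# How Much Channel Noise Can a Prover-Verifier Game Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Prover-verifier games train a verifier against a prover who always argues for "yes". The case for training both at once rests on a theorem of Anil, Zhang, Wu and Grosse: a complete and sound protocol is a Nash equilibrium. We determine how far this guarantee extends to noisy channels. We consider finite games and worst-case noise, which may depend on the input and on parts of the message that the verifier does not see.

The answer depends on the prover's reward, viewed as a nondecreasing function of the verifier's posterior. If the reward is unbounded, as with the log loss, arbitrarily small noise can remove every equilibrium in which a proof is sent, already on the balanced binary erasure channel. If it is bounded and is not a single threshold, the tolerable noise on $n$ copies of that channel is $\Theta(1/n)$, for a suitable label prior (any prior, if the reward is strictly increasing). At noise $C/n$, a verifier with errors $O(1/n)$ still exists, yet no proof is sent in any equilibrium. Threshold rewards are the only ones whose tolerance is independent of $n$ for every prior.

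## 1 Introduction

A learned verifier is useful only if training gives the prover a reason to show it evidence. The Prover-Verifier Game (PVG) of Anil et al. [1] supplies such a reason. The verifier is trained to predict the correct answer, and the prover is trained to make it say "yes". If a perfect proof protocol exists, it is a Nash equilibrium, and on the binary erasure channel gradient descent finds it.

Real verifiers occasionally misread what they are shown. Anil et al. list stochastic channels and alternative losses among the design choices of their framework, and one might expect a little noise to move the good equilibrium only a little. Is there still an equilibrium in which the prover sends proofs?

We show that the answer can be no, for every monotone reward except a single threshold. Our main construction has $2n$ inputs and corrupts each observation with probability $O(1/n)$. This is enough noise to discredit only a constant number of the $n$ certificates at a time. Nevertheless, all $n$ are abandoned in every equilibrium. A matching theorem shows that, for bounded rewards, noise below $c/n$ always leaves a good equilibrium. For the unsmoothed log loss no positive amount of noise is safe.

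This is more severe than the coordination problem identified in [1], where good and bad equilibria coexist. Here there is no good equilibrium for an initialization or optimizer to select.

## 2 Background

### 2.1 Proof Systems over a Channel

A *problem* has a finite set of inputs, each with positive probability and a label in $\{0,1\}$. We call the inputs *positive* or *negative* according to their label, and write $\pi\in(0,1)$ for the probability of label 1. On input $x$ the prover picks a message $m$ from a finite menu, and the verifier receives an observation $s\sim W(\cdot\mid x,m)$ from a finite set.

A prover $p$ assigns a distribution over messages to each input. A verifier $v$ assigns an acceptance probability to each observation. Given $p$, let $A$ and $B$ be the laws of $s$ under labels 1 and 0. The posterior is
$$q(s)=\frac{\pi A(s)}{\pi A(s)+(1-\pi)B(s)}.$$
No classifier has balanced accuracy above $\frac12+\frac12\mathrm{TV}(A,B)$.

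**Definition 1 (Errors).** The *completeness error* of $v$ is the mean of $\min_m\mathbb E[1-v(s)\mid x,m]$ over positive inputs. Its *soundness error* is the mean of $\max_m\mathbb E[v(s)\mid x,m]$ over negative inputs.

### 2.2 Rewards and Equilibria

An optimal verifier bases its output on $q(s)$. The two losses therefore affect Nash equilibria through the payoff $u(q)$ that the prover receives at posterior $q$.

A *reward* is a nondecreasing, nonconstant function $u:(0,1)\to\mathbb R$. For example:

- The log losses of [1] give $u(q)=\log q$.
- Adding their label smoothing $\lambda>0$ gives $u(q)=\log\frac{q+\lambda}{1+2\lambda}$.
- Squared loss for both players gives $u(q)=-(1-q)^2$.
- A verifier minimizing misclassification and a prover maximizing acceptance give $u(q)=\mathbf 1[q>1/2]$.

At a jump the verifier may randomize. We therefore put $U(q)=[u(q-),u(q+)]$, with $U(0)=\{u(0+)\}$ and $U(1)=\{u(1-)\}$.

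**Definition 2 (Equilibrium).** An *equilibrium* is a prover $p$ and a vector of payoffs $r(s)$ satisfying two conditions.

1. *Consistency:* $r(s)\in U(q(s))$ if $s$ has positive probability, and $r(s)\in[u(0+),u(1-)]$ otherwise.
2. *Optimality:* each input $x$ uses only messages maximizing $\sum_sW(s\mid x,m)r(s)$.

In an *$\eta$-equilibrium*, $r(s)$ need only be within $\eta$ of $U(q(s))$, and used messages need only be within $\eta$ of optimal.

In the examples above, equilibria are Nash equilibria of the simultaneous PVG. The converse holds when every observation has positive probability, as it does in all our counterexamples. For bounded $u$, an equilibrium exists by Kakutani's theorem, since both conditions define correspondences with closed graphs and nonempty convex values.

We call $u$ a *threshold* if it is constant on $(0,t)$ and on $(t,1)$ for some $t$. We say that $u$ *straddles* $\pi$ if it is nonconstant on both $(0,\pi)$ and $(\pi,1)$. Every reward other than a threshold straddles some prior. A strictly increasing reward straddles every prior.

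## 3 Prover-Verifier Games with Noise

### 3.1 The Noise Model

**Provable Problems:** In a *noiseless* problem the observation is a function $o(x,m)$. A *certificate* is an observation that some positive input can produce and no negative input can. The problem is *provable* if every positive input can produce a certificate.

**Definition 3 (Perturbation).** An *$\varepsilon$-perturbation* of a noiseless problem has the same input distribution, labels and menus, possibly extra observations, and
$$W(o(x,m)\mid x,m)\ge1-\varepsilon\qquad\text{for all }x,m.$$

In an $\varepsilon$-perturbation of a provable problem, accepting exactly the certificates gives completeness and soundness errors at most $\varepsilon$. A good protocol thus always exists. We ask whether any equilibrium uses one.

**Definition 4 (Erasure Channels).** The problem $\mathrm{BEC}_n$ has inputs $(i,x)$, where the copy $i\in[n]$ is uniform and the label $x$ is independently 1 with probability $\pi$. The prover sends a token $\tau\in\{x,2\}$, where 2 is the *erasure*. The verifier observes the pair $o_i^\tau=(i,\tau)$. In a *padded* version, messages also carry finitely many extra coordinates that do not affect the noiseless observation.

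The problem $\mathrm{BEC}_1$ is the binary erasure channel of [1] with one erasure token. Padding models a verifier that sees only part of the message.

### 3.2 When Every Desirable Equilibrium Disappears

Table 1 summarizes the classification. The proofs are in Appendix A.

| Reward | Example | Tolerable noise on $\mathrm{BEC}_n$ | Failure mode |
|---|---|---|---|
| Unbounded | Log loss | None, already for $n=1$ | Rare-event override |
| Bounded, not a threshold | Smoothed log loss, squared loss | $\Theta(1/n)$ | Roving forgery |
| Threshold | Misclassification loss | Constant | None |

*Table 1: The worst-case noise under which an informative equilibrium is guaranteed. The first row uses $\pi=1/2$. The second allows padding and uses any fixed prior that the reward straddles.*

**Theorem 1.** *Let $u$ be unbounded and $\pi=1/2$. For every $\varepsilon>0$ there is an $\varepsilon$-perturbation of the unpadded $\mathrm{BEC}_1$ whose only equilibrium prover sends the erasure on both inputs.*

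With an unbounded reward, an unlikely observation with an extreme posterior can outweigh everything else. We call this a "rare-event override". Label smoothing prevents it, but our main theorem shows that bounding the reward gains little.

**Theorem 2.** *Let $u$ be bounded and straddle $\pi$. There is $C=C(u,\pi)$ such that the following hold for every $n$.*

*(a) There is a $(C/n)$-perturbation of a padded $\mathrm{BEC}_n$ such that, in every equilibrium, all $2n$ inputs send the erasure. In particular, $\mathrm{TV}(A,B)\le C/n$.*

*(b) Let $1\le k\le n$, and add $k$ padded copies in which the erasure is unavailable. This problem has a $(C/k)$-perturbation in which the law of the observation depends only on the copy and the message. In every equilibrium the original $2n$ inputs send the erasure, so $\mathrm{TV}(A,B)\le k/n+C/k$.*

*If $u$ is Lipschitz, both conclusions hold for all $(n^{-5}/C)$-equilibria.*

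Part (b), with $k$ a small constant fraction of $n$, shows that the noise need not depend directly on the label.

Noise of order $1/n$ can discredit one certificate. The obstacle is that a lying prover prefers to spread its forgeries over all the certificates, where they do no harm. We overcome this by letting the padding *point* to a copy. Negative inputs are rewarded for pointing where positive inputs point, and in doing so they equalize the payoffs of all pointers. A very small extra incentive then sends every positive input's pointer to the first certificate still in use.

There are two pointers. The noise attached to one pushes that certificate's posterior below $\pi$. The noise attached to the other pushes the posterior of its erasure above $\pi$. The first certificate in use is therefore never worth using. We call this "roving forgery". It needs $u$ to vary on both sides of $\pi$, which a threshold cannot do.

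### 3.3 When a Desirable Equilibrium Survives

The noise level in Theorem 2(a) is optimal up to a constant, even among arbitrary provable problems with inputs of probability $\Omega(1/n)$.

**Theorem 3.** *For every bounded $u$ there is $c=c(u)>0$ with the following property. Suppose every input of a provable problem has probability at least $\mu$, and let $\varepsilon\le c\mu$. Then every $\varepsilon$-perturbation has an equilibrium in which positive inputs use only messages whose noiseless observations are certificates. In it, $\mathrm{TV}(A,B)\ge1-2\varepsilon$.*

The last row of the table follows from the team-maxmin argument of von Stengel and Koller [15]. It is a version of the credibility theorems of Glazer and Rubinstein [5, 6], and we claim no novelty for it.

**Proposition 1.** *Let $u(q)=\mathbf 1[q>t]$. Every problem has an equilibrium $(p,r)$ in which $r$, read as a verifier, minimizes*
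$$\pi(1-t)\cdot(\text{completeness error})+(1-\pi)t\cdot(\text{soundness error}).$$

For fixed $\pi$ and $t$, both errors are thus $O(\varepsilon)$ on every $\varepsilon$-perturbation of a provable problem, whatever its size.

### 3.4 Consequences for Training and Commitment

Can approximate training, or letting the verifier move first, avoid these failures? The proofs for this section are in Appendix B.

**Approximate Equilibria:** The collapse does not require exact convergence.

**Corollary 1.** *Fix $\lambda>0$ and $\pi=1/2$, and use the label-smoothed log losses on the channel of Theorem 2(a). For large $n$, suppose neither player can reduce its expected loss by more than $n^{-17}$. Then the verifier's accuracy is at most $1/2+O(1/n)$.*

**Retraining:** Starting from the correct protocol does not help. Given deterministic messages for the positive inputs, define a *round* as follows. First the verifier and the negative inputs reach an equilibrium with those messages held fixed. Then each positive input switches to a deterministic best response.

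**Corollary 2.** *On the channel of Theorem 2(a), from any deterministic start, no certificate is sent after $2n$ rounds.*

**Gradient Flow and Verifier-First Play:** For the unsmoothed log losses, one channel defeats both.

**Proposition 2.** *For $u=\log$, the channel of Theorem 1 can be chosen with two further properties.*

*(a) Projected gradient flow on the prover's probabilities, with the verifier kept at its best response, reaches full erasure in finite time from every initialization.*

*(b) Every verifier whose loss as Stackelberg leader is sufficiently close to optimal has soundness error at least $1-\varepsilon$.*

The verifier in (b) deters lying with a rare, enormous penalty, and accepts nearly every lie that is actually told. Squared loss rules this out.

**Proposition 3.** *Let both players use squared loss, with $\pi=1/2$, on an $\varepsilon$-perturbation of a provable problem. Every verifier-leading Stackelberg equilibrium has completeness and soundness errors at most $2\sqrt{2\varepsilon}$.*

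Anil et al. suggest finding a Nash equilibrium and then testing whether it is Stackelberg. With squared loss on the channel of Theorem 2(a), this cannot succeed for large $n$. The Stackelberg equilibria are nearly perfect, and all Nash equilibria are nearly uninformative.

## 4 Related Work

**Prover-Verifier Games:** The game and the erasure channel come from [1]. Kirchner et al. [12] and Kim and Lee [11] characterize Stackelberg equilibria of related games, assuming that a perfect verifier exists. Hammond and Adam-Day [7, Proposition 7] show that the Stackelberg characterization can fail for imperfect protocols, and repair it with worst-case losses. Our Proposition 2(b) makes such a failure nearly total at arbitrarily small noise. Our main results concern the entire set of Nash equilibria, and apply even when the Stackelberg equilibria remain good.

**Evidence Games:** In economics, the analogous question is whether a receiver gains from commitment. With hard evidence it does not, under various conditions [5, 6, 8, 13]. In the two-action case, Hoefer et al. [9] express this as a price of stability of one. Our channels are an instance of the signal-choice model of Ben-Porath, Dekel and Lipman [3]. The closest earlier result is due to Silva [14], who shows that commitment can have value when evidence is imperfect. We show that, as the imperfection vanishes, nearly the entire value of the evidence can depend on commitment. To our knowledge this collapse, its sharp noise rate, and the classification of rewards are new.

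**Techniques:** Using a large pursuit game to create indifference, so that small payoffs determine play, is familiar from hardness proofs for Nash equilibria [4]. The elimination of equilibria by small-probability perturbations is studied by Kajii and Morris [10]. Deterring lies through expected payment is the idea behind rational proofs [2].

## 5 Discussion

Under worst-case noise, the guarantee that a good protocol yields a good Nash equilibrium has a precise limit. For bounded rewards that straddle the prior, it lasts until the noise is comparable to the probability of a single input. For uniformly distributed $d$-bit inputs, that probability is $2^{-d}$. Rewarding the prover only for an accept-or-reject decision removes this dependence, although it leaves the coordination problem in place.

Our channels are deliberately constructed, and we make no claim that uniform random noise behaves in the same way. For bounded rewards, we have not analyzed gradient trajectories that stay away from approximate equilibria. We have also not optimized the exponent in Corollary 1. The best exponent would indicate how much early stopping can preserve.

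## Appendix A: Proofs of the Classification

### A.1 Theorem 1: Unbounded Rewards

The observations are $0,1,2,\bot$. Let $a$ be the probability that the positive input sends token 1, and $b$ the probability that the negative input sends token 0. Let $\Delta_x$ be the payoff of the erasure minus that of token $x$, on input $x$. We choose $\theta\le\min(\varepsilon/5,1/100)$, then $\nu\le\theta^2$, then $\nu'\le\nu$, each positive and sufficiently small.

**Case 1: $u$ is bounded above.** Then $u(0+)=-\infty$. Shift $u$ so that $u(1-)=0$, and use this channel:

| Input, token | $0$ | $1$ | $2$ | $\bot$ |
|---|---|---|---|---|
| $1,1$ | $\theta$ | $1-2\theta-\nu$ | $\theta$ | $\nu$ |
| $1,2$ | $\theta^2$ | $\nu'$ | $1-\theta^2-\nu-\nu'$ | $\nu$ |
| $0,0$ | $1-3\theta$ | $2\theta$ | $0$ | $\theta$ |
| $0,2$ | $0$ | $\theta$ | $1-3\theta$ | $2\theta$ |

All posteriors are positive, so consistent payoffs are finite and nonpositive. We have
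$$\Delta_1=(\theta-\theta^2)(r_2-r_0)+(1-2\theta-\nu-\nu')(r_2-r_1),$$
$$\Delta_0=(1-3\theta)(r_2-r_0)+\theta(r_\bot-r_1).$$
Also $\nu<q_\bot<\nu/\theta$ for all $a,b$. Every consistent $r$ satisfies four estimates.

(i) If $a\le\theta^2$, then $q_1<2\theta$ and $q_2>1/3$. For small $\theta$,
$$\Delta_1\ge u(1/3)+\tfrac12\big(u(1/3)-u(2\theta)\big)\ge1.$$

(ii) If $b=1$, then $q_2=1$ and $q_0<2\theta$. For small $\theta$,
$$\Delta_1\ge-(\theta-\theta^2)u(2\theta)\ge\theta.$$

(iii) If $a\ge\theta^2$, then $q_0,q_1>\theta^3$. For small $\nu$,
$$\Delta_0\le-u(\theta^3)+\theta u(\nu/\theta)\le-1.$$

(iv) If $a=0$, then $q_1<\nu'/\theta$ and $q_2>1/3$. For small $\nu'$,
$$\Delta_0\ge u(1/3)+\theta\big(u(\nu)-u(\nu'/\theta)\big)\ge1.$$

In an equilibrium with $a\ge\theta^2$, (iii) forces $b=1$ and then (ii) forces $a=0$, a contradiction. So $a<\theta^2$. Now (i) gives $a=0$ and (iv) gives $b=0$. The same two estimates show that $(0,0)$ is an equilibrium.

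**Case 2: $u(1-)=+\infty$.** Use this channel:

| Input, token | $0$ | $1$ | $2$ | $\bot$ |
|---|---|---|---|---|
| $1,1$ | $\theta^2$ | $1-2\theta-\theta^2$ | $\theta$ | $\theta$ |
| $1,2$ | $\theta^2$ | $\theta^2$ | $1-2\theta-2\theta^2$ | $2\theta$ |
| $0,0$ | $1-2\theta-\nu$ | $\theta$ | $\theta$ | $\nu$ |
| $0,2$ | $\theta$ | $\theta$ | $1-2\theta-2\nu$ | $2\nu$ |

The posteriors $q_0,q_1,q_2$ lie in $[\theta^2/2,1-\theta/2]$, so their payoffs are bounded independently of $\nu$. Meanwhile $r_\bot\to\infty$ as $\nu\to0$, uniformly in $a,b$. For small $\nu$ we therefore have $\Delta_1>0$, which forces $a=0$.

When $a=0$, we have $q_0<\theta<1/3<q_2$, and hence
$$\Delta_0=(1-3\theta-2\nu)(r_2-r_0)+\nu(r_\bot-r_0)>0.$$
Thus $(0,0)$ is again the only equilibrium prover. Both channels are $3\theta$-perturbations. ∎

### A.2 Theorem 2: Bounded Rewards

Rescale $u$ so that $u(0+)=0$ and $u(1-)=1$. We work with the likelihood ratio $\Lambda=A/B\in[0,\infty]$ and the function
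$$g(\Lambda)=u\!\left(\frac{\pi\Lambda}{\pi\Lambda+1-\pi}\right).$$
By assumption, $g$ is nonconstant on $(0,1)$ and on $(1,\infty)$.

**Lemma 1.** *Let $g$ be nonconstant on $I=(\ell,\ell')$, where $0<\ell<\ell'<\infty$. There are $t\in I$ and $\gamma>0$ with the following property. Suppose finitely many observations $z_j$ satisfy $A(z_j)>0$ and $\sum_jA(z_j)=t\sum_jB(z_j)$. If their payoffs are consistent and differ pairwise by less than $\gamma$, then $\Lambda(z_j)\in I$ for all $j$.*

*Proof.* Since $\sum_j(A(z_j)-tB(z_j))=0$, either all the ratios equal $t$, or some lie on each side of $t$.

Suppose the support of the Stieltjes measure $dg$ has at least two points in $I$. Choose $t$ strictly between two of them, and put
$$\gamma=\min\{g(t-)-g(\ell+),\ g(\ell'-)-g(t+)\}>0.$$
Some payoff is at most $g(t+)$, so none is at least $g(\ell'-)$. Hence no ratio is at least $\ell'$. Symmetrically, no ratio is at most $\ell$.

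Otherwise $dg$ restricted to $I$ is a single atom. Let $t$ be its location and $\gamma$ its mass. Ratios on opposite sides of $t$ would have payoffs at least $\gamma$ apart, so all ratios equal $t$. ∎

**Constants.** Choose $\kappa\in(0,1/2)$ such that $g$ is nonconstant on
$$I_1=(\kappa,1-\kappa)\qquad\text{and}\qquad I_2=(1+\kappa,1/\kappa).$$
Lemma 1 gives $t_1\in I_1$, $t_2\in I_2$ and a common $\gamma$. Set
$$h=1-g(1)\in(0,1],\qquad D=2/\kappa,\qquad M=4D/\gamma.$$
Choose $L$ with $g(L/3)\ge1-h/4$. None of these constants depends on $n$. Finally, choose $\rho\in(0,1/n]$ with
$$g\big(1/(4\rho n^2)\big)\ge1-h^2/(8n).\tag{1}$$
If $u$ is Lipschitz, then $1-g(\Lambda)=O(1/\Lambda)$, and we take $\rho=\Theta(n^{-3})$.

**The Channel.** Padding is attached to $k$ positive and $k$ negative inputs, called *carriers*. In (a), $k=n$ and all inputs are carriers. In (b), the carriers are the inputs of the added copies. A carrier's padding is a pair of pointers $(j_1,j_2)\in[n]^2$.

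Add observations $z_j^1,z_j^2,\sigma_j$ for $j\in[n]$, and three further observations $\top,\bot,*$. We describe each row of the channel as a formal weighted sum of observations, and normalize at the end.

An input of an original copy $i$ has the following base row, according to its token:
$$\text{token 0: } o_i^0+\tfrac2n\bot,\qquad
\text{token 1: } o_i^1+\tfrac1n(\sigma_i+\bot),\qquad
\text{token 2: } o_i^2+\tfrac2n\top.$$
An input of an added copy has just its noiseless observation as its base row. A carrier with label $x$ adds $\Omega^x/k$ to its base row, where
$$\Omega^1=\sum_{\tau=1}^2\big(Mz^\tau_{j_\tau}+Do^\tau_{j_\tau}+\rho\Phi_{j_\tau}\big)
+\frac1n\sum_{j=1}^n\big(Mz_j^1+Mz_j^2+2Do_j^2\big)+L\top,$$
$$\Omega^0=\sum_{\tau=1}^2\frac2{t_\tau}\big(Mz^\tau_{j_\tau}+Do^\tau_{j_\tau}\big)
+3\rho\sum_{j=1}^n\big(\sigma_j+o_j^0+o_j^1\big)+3\bot,$$
$$\Phi_j=\sigma_j+\frac{hj}{2n}\bot+\frac{h(n-j)}{2n}\top.$$

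The total weights of $\Omega^0$ and $\Omega^1$ do not depend on the pointers, and are at most some $C_0=C_0(u,\pi)$. Add weight on $*$ to bring every row to the total
$$Z=1+(C_0+3)/k,$$
and divide by $Z$. The weight on $*$ is at least $1/k$ and, for each input, does not depend on the message.

The noiseless observation has probability at least $1/Z$, so this is a $((C_0+3)/k)$-perturbation. In (b), the only message shared by the two inputs of a copy is the erasure, and their rows for it agree. The channel therefore depends only on the copy and the message.

**Total Weights.** Let $a_j$ be the probability that input $(j,1)$ sends token 1. Let $\alpha_j^\tau$ and $\beta_j^\tau$ be the probabilities that pointer $\tau$ equals $j$, averaged over positive and negative carriers respectively.

Let $\tilde A$ and $\tilde B$ be the sums of the expected unnormalized rows over positive and negative inputs. They are the same multiple of $A$ and $B$, so $\Lambda=\tilde A/\tilde B$. Reading off the rows gives:

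| $s$ | $\tilde A(s)$ | $\tilde B(s)$ |
|---|---|---|
| $z_j^\tau$ | $M(\alpha_j^\tau+1/n)$ | $2M\beta_j^\tau/t_\tau$ |
| $o_j^0$ | $0$ | $\ge3\rho$ |
| $o_j^1$ | $a_j+D\alpha_j^1$ | $2D\beta_j^1/t_1+3\rho$ |
| $o_j^2$ | $1-a_j+D\alpha_j^2+2D/n$ | $\le1+2D\beta_j^2/t_2$ |
| $\sigma_j$ | $a_j/n+\rho(\alpha_j^1+\alpha_j^2)$ | $3\rho$ |
| $\top$ | $\ge L$ | $\le2$ |
| $\bot$ | $\le2$ | $\ge3$ |

Every consistent $r$ therefore satisfies
$$r(o_j^0)=0,\qquad r(\top)\ge1-h/4,\qquad r(\bot)\le1-h.\tag{2}$$

**Incentives.** Multiply all message payoffs by $Z$. Up to a term independent of the message, a payoff is a token term plus, for a carrier, two pointer terms. Define
$$P_j^\tau=Mr(z_j^\tau)+Dr(o_j^\tau),\qquad \phi_j=\langle\Phi_j,r\rangle.$$
Setting pointer $\tau$ to $j$ contributes $2P_j^\tau/(kt_\tau)$ for a negative carrier, and $(P_j^\tau+\rho\phi_j)/k$ for a positive carrier. Put
$$\xi=\frac{\rho h^2}{10n},\qquad \eta=\frac{\kappa\xi}{3kZ}.$$
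Since $kZ=O(n)$, we have $\eta=\Omega(n^{-5})$ in the Lipschitz case.

Consider any $\eta$-equilibrium, and replace each $r(s)$ by the nearest point of $U(q(s))$. Now $r$ is consistent and used messages are $3\eta$-optimal. Each coordinate of a message can be changed separately, and $t_\tau<1/\kappa$. It follows that:

- a used token has a token term within $\xi$ of the best;
- if $\beta_j^\tau>0$, then $P_j^\tau$ is within $\xi$ of its maximum over $j$;
- if $\alpha_j^\tau>0$, then $P_j^\tau+\rho\phi_j$ is within $\xi$ of its maximum over $j$.

The next three claims use only consistency and the second of these facts.

**Claim 1.** *For each $\tau$, all the ratios $\Lambda(z_j^\tau)$ lie in $I_\tau$, and the numbers $P_j^\tau$ differ pairwise by at most $\xi$.*

If $\beta_j^\tau>0$, then
$$\max_{j'}r(z_{j'}^\tau)-r(z_j^\tau)\le\frac{D+\xi}{M}\le\frac\gamma2.$$
If $\beta_j^\tau=0$, then $r(z_j^\tau)=1$ and the same bound holds. Moreover,
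$$\sum_j\tilde A(z_j^\tau)=2M=t_\tau\sum_j\tilde B(z_j^\tau).$$
Lemma 1 puts every ratio in $I_\tau$. In particular, every ratio is finite, so every $\beta_j^\tau$ is positive. This gives the second assertion.

**Claim 2.** *If $a_j\le\min(\alpha_j^1,\alpha_j^2)+1/n$, then token 2 beats token 1 on input $(j,1)$ by more than $\xi$.*

The first row of the table gives
$$2D\beta_j^\tau/t_\tau=D(\alpha_j^\tau+1/n)/\Lambda(z_j^\tau).$$
By Claim 1, $1/\Lambda(z_j^1)>1+\kappa$ and $1/\Lambda(z_j^2)<1-\kappa/2$. Using $\kappa D=2$ and $D\ge1$, we obtain
$$\tilde A(o_j^1)-\tilde B(o_j^1)<a_j-\alpha_j^1-1/n\le0,$$
$$\tilde A(o_j^2)-\tilde B(o_j^2)>\alpha_j^2+1/n-a_j\ge0.$$
Thus $\Lambda(o_j^1)<1<\Lambda(o_j^2)$, and so $r(o_j^1)\le r(o_j^2)$. By (2), the advantage of token 2 is at least
$$\frac{2r(\top)-r(\sigma_j)-r(\bot)}n\ge\frac h{2n}>\xi.$$

**Claim 3.** *Suppose $a_i>1/n$ and $a_j=0$ for all $j<i$. Then for both $\tau$ and all $j\ne i$,*
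$$(P_i^\tau+\rho\phi_i)-(P_j^\tau+\rho\phi_j)>\xi.$$

Put $d=r(\top)-r(\bot)$, which lies in $[3h/4,1]$ by (2). Then
$$\phi_i-\phi_j=r(\sigma_i)-r(\sigma_j)+\frac{hd(j-i)}{2n}.$$
Since $\Lambda(\sigma_i)>1/(3\rho n^2)$, inequality (1) gives $r(\sigma_i)\ge1-h^2/(8n)$. For $j>i$, therefore,
$$\phi_i-\phi_j\ge-\frac{h^2}{8n}+\frac{3h^2}{8n}=\frac{h^2}{4n}.$$
For $j<i$ we have $\Lambda(\sigma_j)\le2/3$, so $r(\sigma_j)\le1-h$ and
$$\phi_i-\phi_j\ge h-\frac{h^2}{8n}-\frac h2\ge\frac{h^2}{4n}.$$
By Claim 1, the difference in the statement is at least $\rho h^2/(4n)-\xi>\xi$.

**Conclusion.** By Claim 2 and the near-optimality of used tokens, each $a_j$ is either 0 or greater than $1/n$. Suppose some $a_j$ is nonzero, and let $i$ be the least such index. Claim 3 gives $\alpha_i^1=\alpha_i^2=1$. Claim 2 then gives $a_i=0$, a contradiction. Hence every $a_j$ is zero.

By (2), token 2 beats token 0 on every original negative input by at least $3h/(2n)>\xi$. So all $2n$ original inputs send the erasure.

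The laws $A$ and $B$ then share mass at least $1/Z$ in (a), and at least $n/((n+k)Z)$ in (b). This gives the bounds on total variation. ∎

### A.3 Theorem 3: Small Noise

Rescale $u$ so that $u(0+)=0$ and $u(1-)=1$. Choose $\delta\in(0,1/2)$ with $u(\delta)\le1/4$ and $u(1-\delta)\ge3/4$. Put $c=\delta/4$, so that $\varepsilon<1/8$. The payoff of message $m$ on input $x$ is always within $\varepsilon$ of $r(o(x,m))$.

Restrict positive inputs to messages whose noiseless observations are certificates, and take an equilibrium $(p,r)$ of the restricted problem. For each input $x$, let
$$T_x=\{o(x,m):p(m\mid x)>0\}.$$
This set receives probability at least $\mu(1-\varepsilon)>\mu/2$ from $x$. Inputs of the opposite label reach it only through noise, so they contribute at most $\varepsilon$. Some $s\in T_x$ therefore gives the opposite label a posterior of at most $2\varepsilon/\mu<\delta$.

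If $x$ is positive, then $r(s)\ge3/4$, so its equilibrium payoff is at least $3/4-\varepsilon$. If $x$ is negative, then $r(s)\le1/4$, so its equilibrium payoff is at most $1/4+\varepsilon$. By optimality, every noiseless observation available to a negative input has $r\le1/4+2\varepsilon$.

The noiseless observation of each excluded message is available to some negative input. Such a message therefore pays at most $1/4+3\varepsilon<3/4-\varepsilon$. Hence $(p,r)$ remains an equilibrium when the restriction is lifted. The set of certificates has $A$-probability at least $1-\varepsilon$ and $B$-probability at most $\varepsilon$. ∎

### A.4 Proposition 1: Threshold Rewards

Split the prover into its strategies $p_+$ and $p_-$ on positive and negative inputs. For $r$ with entries in $[0,1]$, define
$$R(p_+,p_-,r)=\pi(1-t)\langle A,1-r\rangle+(1-\pi)t\langle B,r\rangle.$$
The coefficient of $r(s)$ is $\Pr(s)(t-q(s))$, or zero if $\Pr(s)=0$. Thus $r$ minimizes $R$ exactly when it is consistent.

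Choose $p_+$ minimizing the continuous function $F(p_+)=\min_r\max_{p_-}R$. Let $(r,p_-)$ be a saddle point for this $p_+$, which exists by the minimax theorem. Then $r$ is consistent and the negative inputs are optimal.

A profitable deviation $p_+'$ would lower the first term of $R$ without changing the second. This would give $F(p_+')<F(p_+)$, which is impossible. We therefore have an equilibrium. Finally, $\min_{p_+}\max_{p_-}R$ is the stated weighted error of $r$, so our $r$ minimizes that error. ∎

## Appendix B: Proofs for Training and Commitment

**Proof of Corollary 1.** The smoothed reward is Lipschitz, so $\rho=\Theta(n^{-3})$. By the weights in A.2, every observation has probability $\Omega(n^{-4})$ under every prover.

Write $\bar q=(q+\lambda)/(1+2\lambda)$. Up to a constant normalization, the verifier's excess loss is
$$\sum_s\Pr(s)\,\mathrm{KL}\big(\mathrm{Ber}(\bar q(s))\,\|\,\mathrm{Ber}(v(s))\big).$$
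Pinsker's inequality gives $|v(s)-\bar q(s)|=O(n^{-13/2})$. Since $\bar q$ is bounded away from zero, $r(s)=\log v(s)$ is within $O(n^{-6})$ of $u(q(s))$.

Each input has probability $1/(2n)$, so the prover's regret on it is at most $2n^{-16}$. Messages that are more than $n^{-6}$ suboptimal thus have total probability at most $2n^{-10}$. Move this probability to an optimal message. Every posterior changes by $O(n^{-6})$, so the result is an $O(n^{-6})$-equilibrium.

For large $n$, Theorem 2 applies to this equilibrium. The original prover therefore sends the erasure with probability at least $1-2n^{-10}$ on every input. Hence $\mathrm{TV}(A,B)=O(1/n)$. ∎

**Proof of Corollary 2.** Claims 1–3 hold in every round, because they do not use the optimality of positive inputs. By Claim 2, a positive input that sends the erasure continues to do so.

Let $i$ be the first copy that sends its certificate. By Claim 3, after one round all pointers of positive inputs equal $i$. By Claim 2, after a second round copy $i$ sends the erasure. At least one certificate is thus lost permanently every two rounds, until none remains. ∎

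**Proof of Proposition 2.** We use the channel and notation of Case 1 in A.1.

(a) As in the two-timescale analysis of [1], the prover's gradient is computed with the verifier held fixed at its current best response. Up to a constant change of time, the flow is $\dot a=-\Delta_1$, $\dot b=-\Delta_0$, projected onto $[0,1]^2$. The unprojected field is smooth on the square.

While $a>\theta^2$, estimate (iii) drives $b$ to 1 at rate at least 1 and holds it there. Once $b=1$, estimate (ii) decreases $a$ at rate at least $\theta$. So $a\le\theta^2$ after finite time. Estimate (i) then drives $a$ to 0 and holds it there. Finally, (iv) drives $b$ to 0.

(b) Consider the verifier $(v_0,v_1,v_2,v_\bot)=(\theta^2,\theta^2,1-\theta^2,\nu)$. With $r=\log v$ and $\nu$ small, we have
$$\Delta_1>0,\qquad \Delta_0\le2\log(1/\theta)+\theta\log\nu<0.$$
The prover's unique best response is $(a,b)=(0,1)$. The verifier's loss is then $O(\theta^2\log(1/\theta))$, uniformly over $\nu'\le\nu\le\theta^2$. For small $\theta$ this is at most $\theta/8$.

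Now take any prover and verifier for which the verifier's loss is at most $\theta/4$. If $a\ge1/2$, then $A(1),B(1)\ge\theta$, and observation 1 alone contributes at least
$$\tfrac\theta2\big(-\log v_1-\log(1-v_1)\big)\ge\theta\log2>\theta/4.$$
Hence $a<1/2$, and so $A(2)\ge1/4$. It follows that $-\frac18\log v_2\le\theta/4$, which gives $v_2\ge1-2\theta$. A negative input that sends the erasure is accepted with probability at least $(1-3\theta)(1-2\theta)\ge1-\varepsilon$. This applies to every verifier within $\theta/8$ of the optimal leader's loss. ∎

**Proof of Proposition 3.** Against the verifier that accepts exactly the certificates, every best response gives verifier loss at most $\varepsilon$. A Stackelberg equilibrium therefore satisfies
$$\mathbb E_A(1-v)^2\le2\varepsilon,\qquad \mathbb E_Bv^2\le2\varepsilon.$$
By Cauchy–Schwarz, its completeness error is at most $\sqrt{2\varepsilon}$.

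The prover maximizes the expectation of $2v-v^2$, which lies between $v$ and $2v$. For the law $B'$ produced by any other strategy of the negative inputs,
$$\mathbb E_{B'}v\le\mathbb E_{B'}(2v-v^2)\le\mathbb E_B(2v-v^2)\le2\,\mathbb E_Bv\le2\sqrt{2\varepsilon}.\qquad∎$$
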